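# The Price of Serial Dependence in Estimating the Log-Optimal Portfolio

Claude

*Autonomous unpublished manuscript*

**Abstract**

An investor observes $N+1$ assets for $n$ days and chooses a long-only portfolio for the next day. We ask how far its expected log-return must fall short of that of the log-optimal portfolio, assuming only that the price relatives are positive, strictly stationary, and have integrable logarithms. Let $\tau$ be the first lag $k$ at which the $\beta$-mixing coefficient is at most $k/n$. For fixed $N$ and every prescribed nonincreasing bound on the mixing coefficients, the minimax loss is of order $\log(2\tau)/n$. One estimator attains this rate without knowing $\tau$. If $N\to\infty$ and $\log\tau/\log N\to\infty$, the minimax loss is asymptotic to $N\log\tau/(2n)$. By contrast, if the portfolio is evaluated on an independent day, dependence of range $m$ costs at least a multiple of $\min\{1,Nm/n\}$. For exchangeable price relatives, the minimax loss equals $\log(1+N/(n+1))$ for all $n$ and $N$, and Cover's universal portfolio attains it.

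**Keywords:** Absolute regularity, estimation risk, log-optimal portfolio, minimax loss, universal portfolio.

**JEL Subject Classification:** C13, G11

## 1. Motivation

The log-optimal portfolio (LOP) depends on an unknown distribution and must be estimated. Frahm (2020) studies this problem for strictly stationary price relatives and judges an estimator by its expected log-return on the day after the sample ends. He shows that the best constant re-balanced portfolio (BCRP) beats the LOP in sample. It loses out of sample if it has no prediction power, which means that it is independent of the next day's returns. He also derives its limit law and finds that this law can be a poor guide in finite samples. Two questions remain. How much growth must be lost when the LOP is estimated from $n$ observations? And how much of that loss is due to serial dependence?

Two standard methods give partial answers. The first cuts the sample into almost independent blocks (Yu, 1994; see also Agarwal and Duchi, 2013). It multiplies bounds for independent data by the block length. The second averages a universal portfolio (Cover, 1991; Cover and Ordentlich, 1996) over shifted windows. It needs no mixing, but its guarantee is about $N\log n/(2n)$ even for independent data.

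Han et al. (2023) use the second method to predict Markov chains. They show that a logarithmic factor is unavoidable for three or more states and that a spectral gap can remove it. Ziemann and Tu (2022) remove the effect of mixing from the leading term for least squares, assuming martingale noise and hypercontractivity. Both works assume a correctly specified model, whereas the LOP need not be optimal conditionally on the past.

For independent data, our problem is convex aggregation of densities under logarithmic loss. In horse races, where exactly one asset pays each day, the minimax loss is asymptotic to $N/(2n)$ (Braess and Sauer, 2004). Compton et al. (2026) obtain the order $N/n$ for arbitrary correctly specified mixtures, and bounds with additional logarithmic factors under misspecification.

We prove the following for stationary markets with positive price relatives and integrable logarithms. Here $\tau\le n$ is the first lag $k$ whose $\beta$-mixing coefficient is at most $k/n$.

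(i) Serial dependence costs a factor $\log\tau$. For each $\varepsilon\in(0,1/2]$, an estimator that does not know $\tau$ loses at most
$$\frac{N\log\tau}{2(1-\varepsilon)n}+O\!\left(\frac{N\log(N/\varepsilon)+\log\log(3\tau)}{n}\right).$$

(ii) For fixed $N$, this rate is optimal under every nonincreasing bound on the mixing coefficients. In particular, the minimax rate is $1/n$ under dependence of fixed finite range, $\log\log n/n$ under geometric mixing, and $\log n/n$ under polynomial mixing.

(iii) The leading constant $1/2$ is optimal if $N\to\infty$ and $\log\tau/\log N\to\infty$. For the class of all stationary markets, it is also optimal for each fixed $N$.

(iv) If the estimated portfolio is evaluated on an independent day, the cost of dependence is at least linear in its range, until the loss reaches a constant.

(v) For exchangeable data, the minimax loss is exactly $\log(1+N/(n+1))$. For independent data, the same number is the minimax gap between the in-sample performance of the BCRP and the out-of-sample performance of an estimator.

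Section 2 fixes the notation. Section 3 proves (v) and constructs a polytope that contains the LOP. Section 4 uses this polytope to prove (i), and Section 5 proves (ii) to (iv). Section 6 gives a simpler estimator with explicit constants for dependence of known range. Section 7 lists what remains open, and the appendix proves a rounding lemma.

## 2. Basic Assumptions and Notation

The assets are numbered $0,1,\dots,N$, and $n,N\ge1$. A portfolio is an element of
$$\mathcal S=\{w\in\mathbb R^{N+1}:w\ge\mathbf 0,\ \mathbf 1'w=1\}.$$
We write $\tilde w=(w_1,\dots,w_N)$. Densities and geometric notions on $\mathcal S$ refer to these $N$ coordinates. The letter $C$ denotes an absolute constant whose value may change from line to line.

A *market* is a sequence $X_1,X_2,\dots$ of random vectors in $(0,\infty)^{N+1}$, the price relatives, such that

**A1.** $\{X_t\}$ is strictly stationary, and

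**A2.** $\mathbf E|\log X_{it}|<\infty$ for every asset $i$.

Dividing $X_t$ by $X_{0t}$ makes Asset 0 riskless and changes no difference of log-returns. For a finite set $I$ of days, put $V_I(w)=\prod_{t\in I}w'X_t$.

Let $w^*$ be an LOP, i.e., a maximizer of $\varphi(w)=\mathbf E\log w'X_1$, and put $Y_t=X_t/w^{*\prime}X_t$. Differentiating $\varphi$ at $w^*$ in the direction $w-w^*$ gives, by monotone convergence,
$$\mathbf E\,w'Y_t\le1\qquad\text{for all }w\in\mathcal S.\tag{1}$$

**Definition 1.** *An estimator $w_n$ is a measurable function of $X_1,\dots,X_n$ with values in $\mathcal S$. Its loss is*
$$L(w_n)=\varphi(w^*)-\mathbf E\log w_n'X_{n+1}.$$

We do not assume that $w_n$ is independent of $X_{n+1}$, so the loss can be negative.

Let $\beta(k)$ be the supremum over $t$ of the total variation distance between the joint law of $(X_s)_{s\le t}$ and $(X_s)_{s\ge t+k}$ and the product of their laws (Bradley, 2005). The sequence $\beta$ is nonincreasing and takes values in $[0,1]$. It need not tend to zero.

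**Definition 2.** *For a nonincreasing $b:\mathbb N\to[0,1]$, the dependence time and the minimax loss are*
$$\tau_n(b)=\min\{k\ge1:b(k)\le k/n\},\qquad \mathcal M_n(b)=\inf_{w_n}\ \sup_{\text{markets with }\beta\le b}L(w_n).$$

Thus $1\le\tau_n(b)\le n$. The choice $b\equiv0$ gives the serially independent markets, and $b\equiv1$ gives all markets.

Two of our lower bounds use *horse races*, in which each $X_t$ is a canonical basis vector. Their zero entries can be removed by passing to $X_t^\eta=X_t+\eta\mathbf 1$. Indeed, with $u=(w+\eta\mathbf 1)/(1+(N+1)\eta)\in\mathcal S$, we have
$$\log w'X_t\le\log w'X_t^\eta=\log u'X_t+\log(1+(N+1)\eta).$$
The benchmark does not decrease, and the attainable log-return increases by at most $\log(1+(N+1)\eta)$. Letting $\eta\downarrow0$ transfers these lower bounds to markets in the above sense.

## 3. The Universal Portfolio

**Definition 3.** *For a finite set $I$ of days, let $\mu_I$ be the probability measure on $\mathcal S$ with density proportional to $V_I$. Its mean $c_I$ is the universal portfolio based on $I$.*

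This is the rule of Cover (1991). We write $c_n$ if $I=\{1,\dots,n\}$.

### 3.1. A Leave-One-Out Inequality

**Lemma 1.** *Let $f_1,\dots,f_k$ be positive, concave, and continuously differentiable on $\mathcal S$. Let $\mu_{-t}$ have density proportional to $\prod_{s\ne t}f_s$. Then*
$$\sum_{t=1}^k\frac{f_t(w)}{\int f_t\,d\mu_{-t}}\le k+N\qquad\text{for all }w\in\mathcal S.$$

**Proof:** Put $F=\prod_tf_t$. The vector field $u\mapsto F(u)(\tilde u-\tilde w)$ has nonnegative outward flux through the boundary of $\mathcal S$. Concavity gives $(\tilde u-\tilde w)'\nabla f_t(u)\le f_t(u)-f_t(w)$. By the Divergence Theorem,
$$0\le N\int F+\sum_{t=1}^k\int\frac F{f_t}\big(f_t-f_t(w)\big)=(N+k)\int F-\sum_{t=1}^kf_t(w)\int\frac F{f_t}.$$
Divide by $\int F$ and use $\int f_t\,d\mu_{-t}=\int F\big/\int(F/f_t)$. Q.E.D.

A Gaussian relative of this lemma is Hartigan's (2004) theorem on uniform priors over convex sets. Høgsgaard et al. (2026) prove a different leave-one-out inequality for exponential weights on finite dictionaries with bounded losses.

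### 3.2. Exact Minimaxity

Let
$$G(w_n)=\mathbf E\max_{w\in\mathcal S}\frac1{n+1}\sum_{t=1}^{n+1}\log w'X_t-\mathbf E\log w_n'X_{n+1}$$
be the gap between the in-sample performance of the BCRP and the out-of-sample performance of $w_n$.

**Theorem 1.** *If $X_1,\dots,X_{n+1}$ are exchangeable, then*
$$L(c_n)\le G(c_n)\le\log\left(1+\frac N{n+1}\right).$$
*For every estimator, the supremum of $L$ over such markets is at least this number. So is the supremum of $G$ over serially independent markets.*

**Proof:** The first inequality holds because the maximum in $G$ is at least the value at $w^*$. Let $c_{-t}$ be the universal portfolio based on the first $n+1$ days except $t$. Lemma 1 and Jensen's inequality give
$$\max_{w\in\mathcal S}\frac1{n+1}\sum_{t=1}^{n+1}\log\frac{w'X_t}{c_{-t}'X_t}\le\log\frac{n+1+N}{n+1}.$$
By exchangeability, each $c_{-t}'X_t$ has the law of $c_n'X_{n+1}$. This proves the upper bound.

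For the lower bounds, draw $(m_0,\dots,m_N)$ uniformly from the nonnegative integer vectors with sum $n+1$. Let horse $i$ win $m_i$ races, in uniformly random order, and repeat the sequence periodically. Given the $m_i$, this process is stationary, its first $n+1$ days are exchangeable, and $w_i^*=m_i/(n+1)$.

Under the mixture, a sequence has probability proportional to $\prod_im_i!$. Hence a horse with $k_i$ wins in the first $n$ races wins the next one with probability $(k_i+1)/(n+1+N)$. These probabilities form the Bayes portfolio. It puts weight $m_i/(n+1+N)$ on the actual winner $i$, so the Bayes loss is $\log((n+1+N)/(n+1))$.

The first $n+1$ races have the same mixture law if they are independent given a vector of winning probabilities drawn uniformly from $\mathcal S$. Their BCRP has weights $m_i/(n+1)$, so the same calculation applies to $G$. Q.E.D.

In horse races, $c_n$ is Laplace's rule of succession, for which the upper bound is classical (see Mourtada and Gaïffas, 2022). Theorem 1 shows that no exchangeable market is harder.

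### 3.3. A Polytope Containing the LOP

For a finite set $I$ of days, let $\Sigma_I$ be the covariance matrix of $\tilde u$ under $u\sim\mu_I$. It is positive definite. Put
$$A_I=\log\max_{w\in\mathcal S}\frac{V_I(w)}{V_I(w^*)},\qquad\sigma_{It}^2=\operatorname{Var}_{u\sim\mu_I}(u'Y_t),$$
and, for $R\in\mathbb N$,
$$\mathcal P(I,R)=\big\{v\in\mathcal S:\|\Sigma_I^{-1/2}(\tilde v-\tilde c_I)\|_\infty\le R\big\}.$$
This is an $N$-dimensional polytope with at most $3N+1$ facets. It can be computed without knowing $w^*$.

**Lemma 2.** *If $R\ge2(N+1+A_I)$, then $w^*\in\mathcal P(I,R)$ and*
$$|v'Y_t-1|\le2R\sqrt N\,\sigma_{It}\qquad\text{for all }v\in\mathcal P(I,R)\text{ and all }t.$$

**Proof:** Put $A=A_I$ and $\theta=1/(N+1+A)$. Let $u\sim\mu_I$ and $z=(1-\theta)u+\theta w^*$. Since $V_I$ is log-concave, $V_I(z)\ge e^{-\theta A}V_I(u)$. The density of $z$ with respect to $\mu_I$ is therefore at most
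$$(1-\theta)^{-N}e^{\theta A}\le e^{N/(N+A)}e^{A/(N+A)}=e.$$
For every $a\in\mathbb R^N$, it follows that
$$\theta^2\big(a'(\tilde w^*-\tilde c_I)\big)^2\le\int\big(a'(\tilde z-\tilde c_I)\big)^2\mu_I(du)\le e\,a'\Sigma_Ia.$$
Thus $\|\Sigma_I^{-1/2}(\tilde w^*-\tilde c_I)\|_2\le\sqrt e/\theta\le R$. For $v\in\mathcal P(I,R)$ we then have $\|\Sigma_I^{-1/2}(\tilde v-\tilde w^*)\|_2\le2R\sqrt N$. The last claim follows from $w^{*\prime}Y_t=1$ and the Cauchy–Schwarz inequality. Q.E.D.

Since $Y_t$ may have infinite variance, we measure the size of the polytope with
$$q(x)=\frac{x^2}{1+|x|}.$$
This function increases with $|x|$, and $q(ax)\le a^2q(x)$ for $a\ge1$.

**Lemma 3.** *Let $|I|=K\ge0$ and $t\notin I$. If the vectors $X_s$, $s\in I\cup\{t\}$, are independent, then*
$$\mathbf E A_I\le N\qquad\text{and}\qquad\mathbf E\,q(\sigma_{It})\le\frac{8N^2}{K+1}.$$

**Proof:** Apply Lemma 1 to $f_s(u)=u'Y_s$, $s\in I$, at a maximizer of $V_I$. Using $\log x\le x-1$ twice gives
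$$A_I\le N+\sum_{s\in I}\log c_{I\setminus\{s\}}'Y_s\le N+\sum_{s\in I}\big(c_{I\setminus\{s\}}'Y_s-1\big).$$
Independence and (1) prove the first claim.

Now apply Lemma 1 to all $s\in I\cup\{t\}$. Let $a_s$ and $\sigma_s$ be the mean and standard deviation of $f_s$ under $\mu_{-s}$. We have $f_s(w^*)=1$ and $f_s(c_{I\cup\{t\}})=(a_s^2+\sigma_s^2)/a_s$. These two choices of $w$ give
$$\sum_s\frac1{a_s}\le K+1+N,\qquad\sum_s\frac{\sigma_s^2}{a_s^2}\le N.$$
In particular, $\sigma_t\le\sqrt N a_t$. By symmetry and $\mathbf Ea_t\le1$,
$$\mathbf E\frac{(a_t-1)^2}{a_t}\le\frac N{K+1},\qquad\mathbf E\frac{\sigma_t^2}{a_t^2}\le\frac N{K+1}.$$
If $a_t\le2$, then $q(\sigma_t)\le4\sigma_t^2/a_t^2$. Otherwise, $q(\sigma_t)\le\sqrt Na_t\le4\sqrt N(a_t-1)^2/a_t$. Since $\sigma_t=\sigma_{It}$, the second claim follows. Q.E.D.

## 4. The Localized Estimator

The estimator works in two stages. A thinned sample, which is almost independent, confines the LOP to a polytope. Thinning makes the squared size of this polytope too large by a factor of about $\tau$. We then run a universal portfolio on a grid in the polytope, using every subsequent observation. Apart from factors depending on $N$, about $\tau^{N/2}$ grid points suffice, and the second stage pays only the logarithm of this number.

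For independent data, localizing first and then aggregating over a cover is the strategy of Compton et al. (2026). The averaging over shifted windows below is the device used by Han et al. (2023).

### 4.1. Construction

Let $1\le h\le n$, $J=\{h+1,\dots,n+1\}$, and $g=|J|$. Let $\pi$ be a probability measure on $\mathcal S$ determined by $X_1,\dots,X_h$. For $t\in J$, put
$$D_t(X_1,\dots,X_{t-1})=\frac{\int w\,V_{\{h+1,\dots,t-1\}}(w)\,\pi(dw)}{\int V_{\{h+1,\dots,t-1\}}(w)\,\pi(dw)}.$$
Apply each of these functions to the most recent observations and average:
$$w_n^\pi=\frac1g\sum_{t\in J}D_t(X_{n-t+2},\dots,X_n).\tag{2}$$
The product of $D_t(X_1,\dots,X_{t-1})'X_t$ over $t\in J$ telescopes to $\int V_J\,d\pi$. Concavity of the logarithm and stationarity therefore give
$$L(w_n^\pi)\le\frac{\mathbf E\Delta}g,\qquad\text{where}\quad\Delta=-\log\int\frac{V_J(w)}{V_J(w^*)}\,\pi(dw).\tag{3}$$

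For an $N$-dimensional simplex $T\subseteq\mathcal S$ and $r\in\mathbb N$, let $\mathcal G(T,r)$ consist of the points of $T$ whose barycentric coordinates, with at most one exception, lie in $\{k^2/r^2:k=0,\dots,r\}$. This set has at most $(N+1)(r+1)^N$ elements. Quadratically spaced grids are familiar from universal coding. Here we need their resolution to depend on the size of $T$ instead of the number of days.

**Lemma 4.** *Suppose that $T$ contains $w^*$ and that each of its vertices $v$ satisfies $\sum_{t\in J}q(v'Y_t-1)\le Q$. If $r\ge17N^2\sqrt{1+Q}$, then some $w\in\mathcal G(T,r)$ satisfies $V_J(w)\ge e^{-1/4}V_J(w^*)$.*

This statement is deterministic. It is proved in the appendix.

We divide $\mathcal P(I,R)$ into simplices by barycentric subdivision. These simplices correspond to the complete chains of faces. Each of the $N$ steps down such a chain intersects the current face with a facet of the polytope. Hence there are at most $(3N+1)^N$ simplices.

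For $j\ge0$ and $R,s\ge1$, put
$$I_j=\{h+1-k2^j:k\ge1\}\cap\{1,\dots,h\},$$
and let $\mathcal G_{jRs}$ be the union of the grids $\mathcal G(T,2^s)$ over the simplices $T$ of $\mathcal P(I_j,R)$. The set $I_j$ has $\lfloor h/2^j\rfloor$ elements and may be empty. The grids depend semialgebraically, and hence measurably, on $(c_{I_j},\Sigma_{I_j})$.

**Definition 4.** *Let $\varepsilon\in(0,1/2]$. The localized estimator $w_n^\varepsilon$ is the estimator (2) with $h=\lceil\varepsilon n\rceil$ and*
$$\pi=\sum_{j\ge0}\sum_{R\ge1}\sum_{s\ge1}\frac{\operatorname{Uniform}(\mathcal G_{jRs})}{(j+1)(j+2)\,R(R+1)\,s(s+1)}.$$

It uses no information about the market beyond the sample.

### 4.2. The Loss Bound

**Theorem 2.** *In every market, with $\tau=\tau_n(\beta)$,*
$$L(w_n^\varepsilon)\le\frac{\frac N2\log\tau+C\big(N\log(N/\varepsilon)+\log\log(3\tau)\big)}{(1-\varepsilon)n}.$$

**Proof:** We first bound $\Delta$ on every sample. Fix $j$ and put
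$$Q_j=\sum_{t\in J}q(\sigma_{I_jt}),\qquad R=\lceil2(N+1+A_{I_j})\rceil,\qquad Q=4R^2NQ_j.$$
By Lemma 2, some simplex of $\mathcal P(I_j,R)$ satisfies the assumptions of Lemma 4. Let $s$ be the smallest integer with $2^s\ge17N^2\sqrt{1+Q}$. Keeping only the point supplied by Lemma 4 in the integral (3), we obtain
$$\Delta\le\frac14+\log(N+1)+N\log(3N+1)+N\log(2^s+1)+2\log\big((j+2)(R+1)(s+1)\big).\tag{4}$$
This holds for all $j$ at once, so $j$ may be chosen after seeing all the data.

Let $j=\lceil\log_2\tau\rceil+k$ with $k\ge0$. Successive days in $I_j$ are $2^j$ apart, and the last of them precedes $J$ by $2^j$ days. Compare the joint law of $(X_t)_{t\in I_j\cup J}$ with the product law in which the days in $I_j$ are mutually independent and independent of the block $(X_t)_{t\in J}$. Separating one day at a time bounds their total variation distance by
$$|I_j|\,\beta(2^j)\le\frac n{2^j}\cdot\frac\tau n\le2^{-k}.$$
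Under the product law, Lemma 3 gives
$$\mathbf EA_{I_j}\le N,\qquad\mathbf EQ_j\le\frac{8N^2g\,2^j}h\le\frac{16N^2\tau\,2^k}\varepsilon.$$
Consider the event
$$E_k=\big\{A_{I_j}\le N2^k,\ \ Q_j\le16N^2\tau\,4^k/\varepsilon\big\}.$$
By Markov's inequality and the total variation bound, its complement has probability at most $3\cdot2^{-k}$ under the true law. Hence the first index $k^*$ for which $E_k$ occurs is almost surely finite, and $\mathbf Ek^*\le6$.

On $E_k$ we have
$$R\le7N2^k\qquad\text{and}\qquad2^s\le CN^54^k\sqrt{\tau/\varepsilon}.$$
Insert these bounds into (4) with $k=k^*$. Since $\log(N/\varepsilon)\ge\log2$, this yields
$$\Delta\le\frac N2\log\tau+C\big(N\log(N/\varepsilon)+Nk^*+\log\log(3\tau)\big).$$
Take expectations and use (3) together with $g\ge(1-\varepsilon)n$. Q.E.D.

## 5. The Minimax Loss

### 5.1. Markets with Rare Bursts

The lower bound comes from markets that are quiet except for a few bursts of activity. Each burst reveals one linear function of the LOP. As long as fewer than $N$ earlier bursts are visible, the investor must learn during the current one. The lazy Markov chains of Han et al. (2023) embed sequential learning in one-step prediction in a similar way.

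Put
$$\kappa_N=\max_{0\le a\le N}a\,\mathbb P\big(\operatorname{Poisson}(a)\le N-1\big).$$
Markov's inequality with $a=N/2$ gives $\kappa_N\ge N/4$. Chebyshev's inequality with $a=N-N^{2/3}$ gives $\kappa_N/N\to1$.

**Theorem 3.** *Let $b:\mathbb N\to[0,1]$ be nonincreasing, $\tau=\tau_n(b)$, and $\varepsilon\in(0,1/2]$. Then*
$$\mathcal M_n(b)\ge\frac{(1-\varepsilon)\kappa_N}{2n}\big(\log\tau-C\log(N/\varepsilon)\big).$$
*If $b\equiv1$, then $\kappa_N$ may be replaced by $N$. Both bounds remain true if Asset 0 is riskless and all price relatives lie in $[1/2,3/2]$.*

**Proof:** Put $B=\lfloor\varepsilon\tau/(4N)\rfloor$. If $B=0$, the right-hand side is nonpositive for $C\ge3$, and the constant market suffices. So let $B\ge1$.

*The market.* Let $a$ attain $\kappa_N$ and put $x=a/(n+B)$. Call a day $s\in\mathbb Z$ a *start* if $(s-1,s]$ contains a point of a Poisson process with intensity $x$. Attach to each start an independent direction, uniform on the sphere of radius $1/2$ in $\mathbb R^N$. Day $t$ is *active* if there is a start in $\{t-B+1,\dots,t\}$.

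Fix $w\in\mathcal S$. On an inactive day, put $X_t=\mathbf 1$. On an active day, let $d$ be the direction of the latest start and put
$$X_t=(1,\mathbf 1+\xi_td).$$
Given the starts and directions, the signs $\xi_t\in\{-1,1\}$ are independent with mean $\tilde w'd$.

A portfolio $u$ earns $\log(1+\xi_t\tilde u'd)$. Its conditional expected shortfall relative to $w$ is the Kullback–Leibler divergence between the sign distributions with means $\tilde w'd$ and $\tilde u'd$. This is nonnegative, also conditionally on all earlier signs. In particular, $w$ is an LOP.

*The mixing coefficients.* We have $\beta(k)=0$ for $k\ge B$. Now recompute the market after day $t$ using an independent copy of the starts and directions up to $t$. The result is independent of the original past. It can be coupled with the original future unless one of the two copies has a start in the last $B$ days. Thus, for $k<B$,
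$$\beta(k)\le2Bx\le\frac{\varepsilon\tau}{2n}\le\frac{\tau-1}n<b(\tau-1)\le b(k).$$

*The Bayes loss.* Draw $w$ uniformly from $\mathcal S$. For $k=0,\dots,B-1$, let $F_k$ be the event that the latest start up to day $n+1$ is $n+1-k$ and that at most $N-1$ starts lie in $\{2-B,\dots,n-k\}$. These events are disjoint. Since $xB\le\varepsilon/4$ and $B/n\le\varepsilon/4$,
$$\mathbb P(F_k)\ge xe^{-xB}\,\mathbb P\big(\operatorname{Poisson}(a)\le N-1\big)\ge\frac{(1-\varepsilon)\kappa_N}n.\tag{5}$$

Condition on a configuration of starts in $F_k$. Let $d$ be the current direction and $z=\tilde w'd$. Let $Z$ consist of $N-1$ further independent directions, including those of the earlier starts just counted, together with their inner products with $\tilde w$. Relabel the signs of the current burst as $\xi_1,\xi_2,\dots$.

The sample can be generated from $(d,Z,\xi_1,\dots,\xi_k)$ and noise that is independent of everything else. The conditional loss of every estimator is therefore at least the conditional mutual information
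$$\mathrm I(z;\xi_{k+1}\mid\xi_1,\dots,\xi_k,d,Z).$$
The joint law of $(z,d,Z)$ depends neither on $k$ nor on the configuration. By (5) and the chain rule, the Bayes loss is at least
$$\frac{(1-\varepsilon)\kappa_N}n\,\mathrm I(z;\xi_1,\dots,\xi_B\mid d,Z).\tag{6}$$

Write $\mathrm H$ for differential entropy. The average of $B$ signs estimates $z$ with mean squared error at most $1/B$. As the normal law maximizes entropy for a given second moment,
$$\mathrm I(z;\xi_1,\dots,\xi_B\mid d,Z)\ge\mathrm H(z\mid d,Z)+\frac12\log\frac B{2\pi e}.\tag{7}$$

Given $Z$, the point $\tilde w$ is uniform on a chord of the simplex with some unit direction $\nu$. The length of this chord is at least the distance from $\tilde w$ to the boundary, and thus at least $\min_iw_i/\sqrt N$. Consequently,
$$\mathrm H(z\mid d,Z)\ge\mathbf E\log\min_iw_i-\tfrac12\log N+\mathbf E\log|\nu'd|.$$
The bound $\mathbb P(\min_iw_i\le y)\le N(N+1)y$ shows that the first term is at least $-1-\log(N(N+1))$. Representing $d$ as a normalized Gaussian vector shows that the last term is at least $-C-\frac12\log N$. Hence $\mathrm H(z\mid d,Z)\ge-C\log(2N)$. Since $B\ge\varepsilon\tau/(8N)$, the first claim follows from (6) and (7).

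*The case $b\equiv1$.* Here $\tau=n$. Let the starts be periodic with period $p=\lceil(n+B)/N\rceil\ge B$ and a uniformly random phase. The market is stationary, and at most $N$ starts lie in $\{2-B,\dots,n+1\}$. Since $B,N\le\varepsilon n/4$, we may replace (5) by $\mathbb P(F_k)=1/p\ge(1-\varepsilon)N/n$. The rest of the proof is unchanged. Q.E.D.

### 5.2. Evaluation Without Prediction Power

If $w_n$ is independent of $X_{n+1}$, as in Frahm (2020), then $L(w_n)$ equals
$$L^\circ(w_n)=\varphi(w^*)-\mathbf E\varphi(w_n).$$
In general, $L^\circ$ is the loss on a day drawn independently of the sample. For this criterion, the linear cost of blocking cannot be avoided.

**Theorem 4.** *For every $m\ge1$ and every estimator,*
$$\sup_{\text{markets with }\beta(m)=0}L^\circ(w_n)\ge\frac N{3\big(N+2+2(n-1)/(m+1)\big)}.$$

**Proof:** Give each day $s\in\mathbb Z$ an independent winner with distribution $w$ and an independent uniform mark. Let the race on day $t$ be won by the winner attached to the largest mark in $\{t-m+1,\dots,t\}$. Then $\beta(m)=0$, and the LOP is $w$.

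The selected day changes exactly when the largest of $m+1$ consecutive marks is at either end. Given the marks, the sample thus consists of repetitions of $K$ independent winners, where
$$\mathbf EK=1+\frac{2(n-1)}{m+1}.$$

Under the uniform prior, the posterior of $w$ is Dirichlet with parameters $\alpha_i\ge1$ and sum $\alpha=K+N+1$. Put $\gamma(x)=x(\psi(x+1)-\log x)$, where $\psi$ is the digamma function. The posterior mean minimizes the posterior expected loss, and the minimum is
$$\frac1\alpha\Big(\sum_{i=0}^N\gamma(\alpha_i)-\gamma(\alpha)\Big).$$
The standard bounds $\frac12-\frac1{12x}<\gamma(x)<\frac12$ show that this is at least $(5N-1)/(12\alpha)\ge N/(3\alpha)$. Jensen's inequality completes the proof. Q.E.D.

For $m=1$, the two criteria agree. Since independent markets belong to every class,
$$\mathcal M_n(b)\ge\frac N{3(n+N+1)}.\tag{8}$$

### 5.3. Rates and Constants

**Corollary 1.** *Let $b:\mathbb N\to[0,1]$ be nonincreasing and $\tau=\tau_n(b)$.*

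(a) *$\mathcal M_n(b)$ is of order $\log(2\tau)/n$, with constants depending only on $N$.*

(b) *If $\tau\ge(2N)^C$, it is of order $N\log\tau/n$, with absolute constants.*

(c) *Along every sequence $(n,N,b)$ with $N\to\infty$ and $\log\tau/\log N\to\infty$,*
$$\mathcal M_n(b)\sim\frac{N\log\tau}{2n}.$$

(d) *If $b\equiv1$ and $\log n/\log(2N)\to\infty$, then $\mathcal M_n(b)\sim N\log n/(2n)$.*

**Proof:** Theorems 2 and 3 with $\varepsilon=1/2$ give (b). Together with (8), they give (a). For (c) and (d), fix $\varepsilon$, take limits in both theorems, and then let $\varepsilon\downarrow0$. Q.E.D.

For example, fix $N$ and $a>0$. If $b(k)=e^{-ak}$, then $\tau\sim a^{-1}\log n$, and the minimax rate is $\log\log n/n$. If $b(k)=k^{-a}$, then $\tau=\lceil n^{1/(1+a)}\rceil$, and the rate is $\log n/n$. Polynomial mixing therefore gives the same order as stationarity alone.

## 6. Some Practical Remarks

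The grids in Definition 4 grow at least exponentially with $N$, and we make no claim of computational efficiency for that estimator. If the dependence has a known finite range, there is a simpler choice. It requires only means of log-concave densities, as does Cover's portfolio (see Kalai and Vempala, 2002). Its leading constant is larger, but it has no $\log N$ term.

**Theorem 5.** *Suppose that $\beta(m)=0$. Put $h=\lfloor(n+1)/2\rfloor$ and $I=\{h+1-km:k\ge1\}\cap\{1,\dots,h\}$. Let $\pi$ have density proportional to $V_I^{1/2}$. Then the estimator (2) satisfies*
$$L(w_n^\pi)\le\frac{N\big(2\log(4m)+3\big)}{n+1}.$$

**Proof:** Put $\theta=1/(4m)$ and restrict the integral in (3) to the points $w=(1-\theta)w^*+\theta u$ with $u\in\mathcal S$. Log-concavity gives $V_I(w)\ge e^{-A_I}V_I(u)$. A change of variables and Jensen's inequality yield
$$\Delta\le N\log(4m)+\frac{A_I}2-\sum_{t\in J}\int\log(1-\theta+\theta u'Y_t)\,\pi(du).\tag{9}$$
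For $y>0$, concavity in $\theta$ and the inequality $\log x\le x-1$ give
$$-\log(1-\theta+\theta y)\le-2\theta\log\frac{1+y}2\le2\theta\,\frac{1-y}{1+y}\le4\theta(1-\sqrt y)+\theta(y-1).$$
The last step uses $(1+\sqrt y)^2\le2(1+y)$.

For each $t\in J$, the days in $I\cup\{t\}$ are independent. Apply Lemma 1 to $f_s(u)=\sqrt{u'Y_s}$ at $w^*$. Symmetry and Jensen's inequality show that
$$\mathbf E\int\big(1-\sqrt{u'Y_t}\big)\,\pi(du)\le\frac N{|I|+1}\le\frac{Nm}g.$$
By (1), the last term of (9), including its sign, has expectation at most $4\theta Nm=N$. Lemma 3 gives $\mathbf EA_I\le N$. Hence $\mathbf E\Delta\le N(\log(4m)+3/2)$, and the claim follows from $g\ge(n+1)/2$. Q.E.D.

Theorems 4 and 5 concern the same markets. Together they show that a portfolio can be an inaccurate estimate of the LOP and still earn almost as much on the following day. The guarantee therefore applies to an investor who recomputes the portfolio daily. It does not apply to one who estimates it once and keeps it. Transaction costs are ignored throughout.

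## 7. Conclusion

For a fixed number of assets, serial dependence raises the minimax loss in next-day expected log-return by the logarithm of the dependence time. This holds under every nonincreasing bound on the $\beta$-mixing coefficients, and the investor need not know that bound. The leading constant is $1/2$ in the regimes of Corollary 1(c) and (d). For exchangeable markets, the minimax loss is known exactly.

Three questions are not settled here.

- For fixed $N$ and a general $b$ with $\tau\to\infty$, the coefficient of $\log\tau/n$ is only located between $\kappa_N/2$ and $N/2$.
- If $\tau$ is at most a fixed power of $N$, the general upper and lower bounds can differ by a factor of order $\log N$, even when $n\ge N$.
- For independent markets and fixed $N$, Theorem 1 and Braess and Sauer (2004) place the coefficient of $1/n$ in the minimax value of $L$ between $N/2$ and $N$.

## A. The Rounding Lemma

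We prove Lemma 4. Let $v_0,\dots,v_N$ be the vertices of $T$ and write $w^*=\sum_i\lambda_iv_i$, where $\lambda_0$ is the largest barycentric coordinate. Put $y_{ti}=v_i'Y_t-1>-1$. All sums over $t$ run through $J$.

Since $\sum_i\lambda_i(1+y_{ti})=1$, we have $\lambda_i(1+|y_{ti}|)\le2$. Moreover, $|y_{ti}|\le1+q(y_{ti})\le1+Q$. The identity $y^2=q(y)(1+|y|)$ now gives
$$\lambda_i\sum_ty_{ti}^2\le2Q,\qquad\sum_ty_{ti}^2\le Q(2+Q).$$
For $i\ge1$, put $z_{ti}=y_{ti}-y_{t0}$. As $\lambda_i\le\lambda_0$,
$$\lambda_i\sum_tz_{ti}^2\le8Q,\qquad\sum_tz_{ti}^2\le4Q(2+Q).\tag{10}$$

Let $k_i=\lfloor r\sqrt{\lambda_i}\rfloor<r$. Round $\lambda_i$ up to $(k_i+1)^2/r^2$ if $\sum_tz_{ti}\ge0$, and down to $k_i^2/r^2$ otherwise. The change $\delta_i$ satisfies
$$\delta_i\sum_tz_{ti}\ge0,\qquad|\delta_i|\le\frac{2\sqrt{\lambda_i}}r+\frac1{r^2}.$$
It follows that
$$\sum_{i\ge1}|\delta_i|\le\frac{3\sqrt N}r\le\frac1{N+1}\le\lambda_0.$$
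Thus $w=w^*+\sum_{i\ge1}\delta_i(v_i-v_0)$ belongs to $\mathcal G(T,r)$.

Put $x_t=w'Y_t-1=\sum_{i\ge1}\delta_iz_{ti}$. The choice of rounding directions gives $\sum_tx_t\ge0$. By the Cauchy–Schwarz inequality, (10), and $r^2\ge2+Q$,
$$\sum_tx_t^2\le N\sum_{i\ge1}\left(\frac{8\lambda_i}{r^2}+\frac2{r^4}\right)\sum_tz_{ti}^2\le\frac{72N^2Q}{r^2}\le\frac14.$$
In particular, $|x_t|\le1/2$, so $\log(1+x_t)\ge x_t-x_t^2$. Summing over $t$ gives $\log(V_J(w)/V_J(w^*))\ge-1/4$. Q.E.D.
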